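# An Exact Ascending Auction for Strong Substitutes with Singleton Demand Reports

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider economies with indivisible goods in which buyers and sellers have quasi-linear, integer-valued strong substitutes preferences. We construct an auction with anonymous linear prices that never fall, in which each agent names one bundle per round. With the starting prices acting as reserve prices, it ends at the lowest equilibrium price vector and an efficient allocation. Under mandatory participation, sincere bidding is an ex post equilibrium. In every economy with at least two agents, the number of rounds is optimal among deterministic efficient auctions of this kind, up to an additive term polynomial in the numbers of agents, goods and units of initial excess demand. The auction uses fractional prices, and no fixed price grid works for all numbers of goods. For risk-neutral buyers with free disposal and bounded values, a descending version with one lottery charges Vickrey payments in expectation, is individually rational and runs no deficit.

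*JEL Classification:* C61; C62; D44; D47

*Keywords:* Tâtonnement, Ascending Auction, Singleton Demand Reports, Strong Substitutes, Vickrey Payments, Discrete Convex Analysis

## 1 Introduction

In a clock auction, an auctioneer raises prices and bidders answer with the quantities they want. For indivisible goods, the theory of such processes begins with Kelso and Crawford (1982), whose algorithm lets different firms face different salaries. Exact auctions with common prices were given by Demange, Gale and Sotomayor (1986) for unit demand, and by Gul and Stacchetti (2000) and Ausubel (2006) for gross substitutes. These auctions ask each bidder for all of her optimal bundles. Milgrom and Strulovici (2009) point out that auctions used in practice ask for only one.

Drexl and Kleiner (2015) extend Ausubel's auction to economies with buyers and sellers and prove that sincere bidding is an ex post perfect equilibrium. They offer two price processes. The first can be made ascending, but uses entire demand sets. The second uses singleton reports, but moves prices in both directions, may test exponentially many directions in one iteration, and returns only a price vector.

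This paper shows that one auction can be ascending, exact and based on singleton reports. Suppose that $n$ agents have integer-valued strong substitutes valuations over $m$ goods, and treat the starting prices as reserve prices. Let $L$ be the largest distance between the starting price and the lowest equilibrium price of a good, and let $\Delta$ be the initial excess demand in units. Our auction finds these prices and an equilibrium allocation in at most
$$L+P(n,m)\,\bigl(1+\min\{L,m\Delta\}\bigr)$$
rounds, where $P$ is a polynomial (Theorem 1). For $n\ge2$, every deterministic efficient ascending auction with singleton reports needs $L$ rounds in every economy, and in general it needs a price grid that becomes finer with $m$ (Theorem 2). Under mandatory participation, sincere bidding is an ex post equilibrium. It is ex post perfect if we add a restart rule that sincere play never triggers (Theorem 3).

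We also address mandatory participation. Gul and Stacchetti (2000) show that one ascending price path cannot reveal the Vickrey payments, and Ausubel (2006) uses $n$ paths. We prove that a deterministic procedure may need $n-1$ monotone paths. For risk-neutral buyers with free disposal and a known bound on values, however, one descending path and one lottery yield an efficient auction with Vickrey payments in expectation. Payoffs and revenue are non-negative in every realization (Theorem 4).

To our knowledge, no earlier exact auction for strong substitutes combines monotone anonymous prices with singleton reports. Murota, Shioura and Yang (2016) and Murota and Shioura (2026) analyze ascending auctions based on demand sets. Eickhoff et al. (2023) supplement demand queries with exchange queries, and Baranov (2018) supplements them with marginal value queries. Paes Leme and Wong (2020) compute equilibrium prices from single demand vectors by a non-monotone cutting plane method. Fujishige and Yang (2025) treat all unimodular demand types, a larger domain than ours, with demand sets and non-monotone prices. Mishra and Parkes (2007) and Lahaie and Lubin (2025) reach Vickrey payments on one path by using personalized non-linear prices.

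Several ingredients are known. The integer parts of our prices follow Ausubel's path, with the long steps of Shioura (2017), and Theorem 3 uses Ausubel's payment rule in the form given by Drexl and Kleiner. Small price perturbations are used to resolve ties by Goldberg, Lock and Marmolejo-Cossío (2020) and Baldwin et al. (2024). The main new ingredient is a way to maintain an allocation when demand can be observed only above the current integer price.

### Illustration: Demand Seen from Above

Two goods $a$ and $b$ are for sale. Agent 1 wants at most one of them and values either at 5. Agent 2 has additive values of 5 for each good.

At the price $(4,4)$, agent 1 is indifferent between the goods. The auctioneer can learn this by announcing $(4.1,4.2)$ and then $(4.4,4.3)$, which reverses the order of the two prices while raising both. Such small increases let her examine demand just above an integer price, but never below it.

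At the equilibrium price $(5,5)$, this information does not suffice. Both agents report the empty bundle at every higher price, although only agent 2 would accept both goods. The auctioneer therefore carries forward provisional bundles, say $\{b\}$ and $\{a,b\}$, which remain optimal as the price rises to $(5,5)$. She then removes as many surplus units as possible while changing these bundles as little as possible. Agent 2 may end with $\{a\}$, a bundle that she never reported. We will show that this rule always preserves optimality.

Section 2 presents the model, and Sections 3 and 4 collect properties of demand and equilibrium. Section 5 develops the price process and the lower bounds. Section 6 treats incentives, Section 7 gives applications, and Section 8 concludes. The Appendix states the known results that we use.

## 2 Economy

Let $N$ be a set of $n$ agents and $G$ a set of $m$ goods. We write $\mathbf 1_S$ for the characteristic vector of $S\subseteq G$, abbreviate $\mathbf 1=\mathbf 1_G$ and $\mathbf 1_g=\mathbf 1_{\{g\}}$, and put $x(S)=\sum_{g\in S}x_g$.

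Agent $i$ has a valuation $v_i:\mathbb Z^G\to\mathbb Z\cup\{-\infty\}$ with a finite non-empty effective domain. Negative quantities are sales. Her indirect utility is
$$U_i(p)=\max_x\ v_i(x)-\langle p,x\rangle ,$$
and $D_i(p)$ is the set of maximizers. The endowment $\bar x$ lies in $\sum_{i\in N}\operatorname{dom}v_i$.

The auction starts at a price $r\in\mathbb Z^G$, which also serves as a reserve price. We represent the auctioneer by an agent $0$ with $v_0(x)=\langle r,x\rangle$ on $\mathbb Z^G_+$, and put $N_0=N\cup\{0\}$. For $p\ge r$ we have $U_0(p)=0$, and $D_0(p)$ consists of the non-negative bundles supported on $\{g:p_g=r_g\}$.

An *allocation* is a list $x=(x^i)_{i\in N_0}$ of bundles with sum $\bar x$. It is *efficient* if it maximizes $W(x)=\sum_{i\in N_0}v_i(x^i)$.

**Definition 1.** An *equilibrium* is a price $p\ge r$ and an allocation $x$ with $x^i\in D_i(p)$ for all $i\in N_0$.

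If $x^0=0$, this is a *competitive equilibrium* of the agents in $N$ in the usual sense.

**Definition 2.** A *singleton auction* is a deterministic rule that, in each round, announces one price vector to all agents and receives one bundle from each. After any round it may stop with an allocation. It is *ascending* if no announced price ever falls. A report is *sincere* if it is optimal at the announced price.

## 3 Preferences and Discrete Concavity

We maintain the following assumption, which is the strong substitutes condition extended to buyers and sellers (Fujishige and Yang 2003, Milgrom and Strulovici 2009).

**Assumption 1.** For each $i\in N$, the valuation $v_i$ is $M^\natural$-concave.

For an integer price $p\ge r$ and $i\in N_0$, define
$$f_i^p(S)=\min_{x\in D_i(p)}x(S),\qquad Q_i(p)=D_i(p)+\mathbb Z^G_+ .$$
In particular $f_0^p=0$. By Theorems A.1 and A.2,
$$f_i^p(S)=U_i(p)-U_i(p+\mathbf 1_S),\qquad Q_i(p)=\{z\in\mathbb Z^G: z(S)\ge f_i^p(S)\ \ \forall S\}. \tag{1}$$
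The first identity implies
$$x\in D_i(p),\quad x(S)=f_i^p(S)\quad\Longrightarrow\quad x\in D_i(p+\mathbf 1_S). \tag{2}$$

The next lemma is standard. It shows that singleton reports above $p$ reveal $f_i^p$.

**Lemma 1.** *Let $i\in N$, let $p\ge r$ be integer and let $w\in[0,1)^G$. List the goods in order of non-increasing $w_g$, and let $S_k$ consist of the first $k$ goods.*

*(i) $U_i$ is affine on the convex hull of the points $p+\mathbf 1_{S_k}$, $0\le k\le m$.*

*(ii) If the entries of $w$ are positive and distinct, then $D_i(p+w)$ contains a single bundle $d$. It satisfies $d\in D_i(p)$ and $d(S_k)=f_i^p(S_k)$ for all $k$.*

*Proof.* By Theorem A.2, some $d\in D_i(p)$ has $d(S_k)=f_i^p(S_k)$ for all $k$. By (2), $d$ is optimal at all $m+1$ points, hence on their convex hull. This gives (i).

In case (ii), $p+w$ is a convex combination of these points with positive weights. By (i), a bundle $d'$ that is optimal at $p+w$ must be optimal at each of them. Then (1) gives $d'(S_k)=f_i^p(S_k)$ for all $k$, so $d'=d$. □

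The function $f_i^p$ determines $Q_i(p)$, but not $D_i(p)$. Knowing one optimal bundle nevertheless allows the auctioneer to recognize others.

**Lemma 2.** *Let $i\in N_0$, $x\in D_i(p)$ and $z\in Q_i(p)$. Suppose that $z-\mathbf 1_g\notin Q_i(p)$ whenever $z_g>x_g$. Then $z\in D_i(p)$.*

*Proof.* Among the bundles $y\in D_i(p)$ with $y\le z$, choose one that minimizes $\|y-x\|_1$. Suppose $y_g<z_g$ for some $g$. Then $z-\mathbf 1_g\in Q_i(p)$, so $y_g<z_g\le x_g$.

The set $D_i(p)$ is $M^\natural$-convex, also for $i=0$. By the exchange property it contains either $y+\mathbf 1_g$, or $y+\mathbf 1_g-\mathbf 1_l$ for some $l$ with $y_l>x_l$. Either bundle is at most $z$ and is closer to $x$ than $y$ is. This is a contradiction, so $y=z$. □

## 4 Competitive Equilibrium

Define the Lyapunov function and the excess demand of a set of goods by
$$h(p)=\langle p,\bar x\rangle+\sum_{i\in N}U_i(p),\qquad E^p(S)=\sum_{i\in N}f_i^p(S)-\bar x(S)=h(p)-h(p+\mathbf 1_S).$$
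The function $E^p$ is supermodular, so it has a smallest maximizer.

**Proposition 1.**

*(i) For every allocation $x$ and every $p\ge r$ we have $W(x)\le h(p)$, with equality if and only if $(p,x)$ is an equilibrium.*

*(ii) On $\{p\in\mathbb R^G:p\ge r\}$, the function $h$ has a least minimizer $p^*$, which is integer.*

*(iii) If some competitive equilibrium price $q$ has $q_g>r_g$ for all $g$, then $x^0=0$ in every efficient allocation.*

*Proof.* For (i), sum the inequalities $v_i(x^i)-\langle p,x^i\rangle\le U_i(p)$ over $N_0$.

On integer prices $p\ge r$, the function $h$ is integer-valued, submodular and bounded below. It therefore has a least minimizer $p^*$ among them. For real $q\ge r$, Lemma 1 expresses $h(q)$ as an average of values at such integer prices, with positive weight on $\lfloor q\rfloor$. Thus $h(q)\ge h(p^*)$, and equality implies $q\ge\lfloor q\rfloor\ge p^*$. This proves (ii).

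In (iii), part (i) gives $\max W=h(q)$. Every efficient $x$ therefore has $x^0\in D_0(q)=\{0\}$. □

By (iii), the reserve has no effect on the efficient allocations if the auction starts low enough. We put $L=\|p^*-r\|_\infty$.

The following facts are due to Ausubel (2006), Murota et al. (2016) and Shioura (2017). We include a proof that covers the reserve price.

**Lemma 3.** *Let $p$ be integer with $r\le p\le p^*$. Let $S$ be the smallest maximizer of $E^p$, suppose $E^p(S)>0$, and put $p'=p+\mathbf 1_S$.*

*(i) We have $p'\le p^*$ and $\|p^*-p'\|_\infty=\|p^*-p\|_\infty-1$.*

*(ii) For every $T$ we have $E^{p'}(T)\le E^p(S)$, with equality only if $T\supseteq S$.*

*Proof.* Since $h(p^*\vee p')\ge h(p^*)$, submodularity gives $h(p^*\wedge p')\le h(p')$. Now $p^*\wedge p'=p+\mathbf 1_T$ for some $T\subseteq S$. Minimality of $S$ forces $T=S$, so $p'\le p^*$.

Let $\ell=\|p^*-p\|_\infty\ge1$ and $A=\{g:p^*_g-p_g=\ell\}$. Inequality (A.1) with $a=p^*$, $b=p'$ and $\alpha=\ell-1$ reads
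$$h(p^*)+h(p')\ge h(p+\mathbf 1_{S\cup A})+h(p^*-\mathbf 1_{A\setminus S}).$$
As $h(p+\mathbf 1_{S\cup A})\ge h(p')$, the price $p^*-\mathbf 1_{A\setminus S}\ge r$ is a minimizer of $h$. Hence $A\subseteq S$, which proves (i).

For (ii), apply (A.1) with $a=p'+\mathbf 1_T$, $b=p$ and $\alpha=1$. This yields
$$E^p(S)+E^{p'}(T)\le E^p(S\cap T)+E^p(S\cup T).$$
Thus $E^{p'}(T)\le E^p(S\cap T)$, and the claim follows from the choice of $S$. □

## 5 Tâtonnement

### Probing without Lowering Prices

Fix a sequence $0<\theta_1<\theta_2<\dots<1$. The auctioneer keeps an integer *base price* $p$. Her $t$-th *probe* is a round in which she announces $p+w$, where the entries of $w$ are $\theta_{(t-1)m+1},\dots,\theta_{tm}$ in an order of her choice. A probe *for $S$* gives the largest offsets to the goods in $S$.

We write $d^i$ for the latest report of agent $i$ and set $d^0=0$. By Lemma 1, sincere reports in a probe for $S$ satisfy $d^i(S)=f_i^p(S)$. Every offset exceeds all offsets of earlier probes. The auctioneer can therefore evaluate the functions $f_i^p$ at any sequence of sets without lowering a price.

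### Reassigning Bundles

Suppose that the auctioneer knows provisional bundles $x^i\in D_i(p)$, $i\in N_0$, with $\sum_i x^i\ge\bar x$. She looks for bundles satisfying
$$z^i\in Q_i(p)\quad(i\in N_0),\qquad \bar x\le\sum_{i\in N_0}z^i\le\sum_{i\in N_0}x^i . \tag{3}$$
A *reassignment* is a solution of (3) that minimizes $\sum_i z^i(G)$ and, subject to this, minimizes $\sum_i\|z^i-x^i\|_1$. One exists because the feasible set is finite and contains $x$.

**Lemma 4.** *Let $z$ be a reassignment and $e=\sum_i z^i-\bar x$.*

*(i) Each pair $x^i,z^i$ satisfies the hypotheses of Lemma 2. Hence $z^i\in D_i(p)$.*

*(ii) The maximum of $E^p$ is $e(G)$. Every maximizer $S$ satisfies $e(S)=e(G)$ and $z^i(S)=f_i^p(S)$ for all $i\in N_0$.*

*Proof.* Suppose $z^i_g>x^i_g$ and $z^i-\mathbf 1_g\in Q_i(p)$. By (3), some $j\in N_0$ has $z^j_g<x^j_g$. Move one unit of $g$ from $z^i$ to $z^j$. This preserves (3), because $Q_j(p)$ is closed upwards. It leaves the total unchanged and reduces the distance from $x$ by two, a contradiction. This proves (i).

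For every $T$,
$$e(T)-E^p(T)=\sum_{i\in N_0}\bigl(z^i(T)-f_i^p(T)\bigr)\ge0 .$$
Call $T$ *tight* if this expression is zero. The expression is submodular in $T$, so unions of tight sets are tight.

Suppose that a good $g$ with $e_g>0$ lies in no tight set. Then $y=\bar x+e-\mathbf 1_g$ satisfies $y(T)\ge\sum_{i\in N}f_i^p(T)$ for all $T$. Theorem A.2, applied to $\sum_{i\in N}D_i(p)$, gives bundles $y^i\in D_i(p)$ with $\sum_{i\in N}y^i\le y$. Giving the remainder to agent 0 produces a solution of (3) with a smaller total, a contradiction.

Some tight set therefore contains the support of $e$. Since $E^p(T)\le e(T)\le e(G)$ for all $T$, the maximum of $E^p$ is $e(G)$. For a maximizer both inequalities are equalities, and every term in the displayed sum vanishes. □

**Lemma 5.** *A reassignment and the smallest maximizer of $E^p$ can be computed with a number of probes and arithmetic operations polynomial in $n$ and $m$. The same holds for checking the hypotheses of Lemma 2 on $z^i$ from agent $i$'s reports alone.*

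*Proof.* Maximizing $E^p$ is a submodular minimization problem. By (1), so is testing membership in $Q_i(p)$. Theorem A.3 applies to both.

We write the reassignment problem as a submodular flow problem. Put
$$M=1+2\sum_{i,g}\bigl(x^i_g-f_i^p(\{g\})\bigr).$$
In a solution of (3), the increases relative to $x$ total at most the decreases. Hence $M>\sum_i\|z^i-x^i\|_1$.

Take the vertex set $V=(N_0\times G)\cup G$. Add arcs $(i,g)\to g$ of cost $1-M$ and $g\to(i,g)$ of cost $1+M$, all of capacity $M$. Interpret the net outflow at $(i,g)$ as $x^i_g-z^i_g$. Then (3) says that the net outflow is at most

- $x^i(T)-f_i^p(T)$ from each non-empty set $\{i\}\times T$,
- $0$ from each set $\{g\}$,
- $\sum_i x^i_g-\bar x_g$ from each set $V\setminus\{g\}$.

Only sets of the first kind with the same $i$ can cross, and their bounds are submodular. The zero flow is feasible. An optimal flow never uses two opposite arcs, so its cost is
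$$M\sum_i(z^i-x^i)(G)+\sum_i\|z^i-x^i\|_1 .$$
An optimal integer flow thus gives a reassignment. Theorem A.3 finds one with polynomially many evaluations of the functions $f_i^p$, each of which takes one probe. □

### Monotone Convergence

**Algorithm 1** (Ascending singleton auction)

1. Set $p:=r$ and make a probe. Set $x^i:=d^i$ for $i\in N$ and $x^0:=(\bar x-\sum_{i\in N}d^i)\vee0$.
2. Replace $x$ by a reassignment and put $e:=\sum_{i\in N_0}x^i-\bar x$.
3. If $e=0$, stop and return $(p,x)$.
4. Find the smallest maximizer $S$ of $E^p$. Make a probe for $S$, with offsets $w$.
5. **While** $d^i(S)=x^i(S)$ for all $i\in N_0$: set $p:=p+\mathbf 1_S$, announce $p+w$ and collect new reports.
6. Go to Step 2.

Let $\Delta=\sum_g\max\{0,\sum_{i\in N}d^i_g-\bar x_g\}$ be the excess demand in the first round.

**Theorem 1.** *There is a polynomial $P$ with the following property. Under Assumption 1 and sincere reports, Algorithm 1 is an ascending singleton auction that returns an equilibrium $(p^*,x)$ after at most*
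$$L+P(n,m)\,\bigl(1+\min\{L,m\Delta\}\bigr)$$
*rounds. At every announced price, each agent has a unique optimal bundle.*

*Proof.* Announced prices never fall, because neither the base price nor any offset falls. Uniqueness follows from Lemma 1.

We show that the following invariant holds throughout:
$$r\le p\le p^*,\qquad \sum_{i\in N_0}x^i\ge\bar x,\qquad x^i\in D_i(p)\quad(i\in N_0).$$
It holds after Step 1 by Lemma 1, and Step 2 preserves it by Lemma 4.

In Step 4, Lemma 4 gives $E^p(S)=e(S)=e(G)>0$. During Step 5 we have $d^i(S)=f_i^p(S)\le x^i(S)$ and $\sum_ix^i(S)=\bar x(S)+e(G)$. The test therefore succeeds exactly when $E^p(S)=e(G)$. In particular it succeeds the first time.

Consider a price increase at which $S$ is the smallest maximizer of $E^p$. By (2) and Lemma 3(i), it preserves the invariant and reduces $\|p^*-p\|_\infty$ by one. By Lemma 3(ii), there are two cases. If the next test succeeds, $S$ is still the smallest maximizer. If it fails, the next iteration has either a smaller value of $e(G)$, or the same value and a strictly larger set $S$.

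There are thus at most $L$ increases of the base price. Step 4 is reached at most $L$ times. It is also reached at most $m$ times for each value of $e(G)\in\{1,\dots,\Delta\}$. Every round either follows an increase or is a probe, so Lemma 5 gives the bound.

At termination, $(p,x)$ is an equilibrium. By Proposition 1, $p$ minimizes $h$ over prices at least $r$. Since $p\le p^*$, we obtain $p=p^*$. □

**Remark 1.** Given a bound $\bar\Delta\ge\Delta$, sincere play needs at most $K=P(n,m)(1+m\bar\Delta)$ probes. The choice $\theta_s=s/(mK+1)$ for $s\le mK$ then gives a price grid that does not depend on the size of the valuations.

### Lower Bounds

Fix $G$, $N$, $\bar x$ and $r$. Call a singleton auction *efficient* if it stops with an efficient allocation for all valuations satisfying Assumption 1 and all sincere reports.

The adversary in part (ii) below is inspired by the nested constructions of Chakrabarty et al. (2022). For other limits of ascending auctions, see Blumrosen and Nisan (2010).

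**Theorem 2.**

*(i) Let $n\ge2$. An efficient ascending singleton auction takes at least $L$ rounds in every economy and under every sincere play.*

*(ii) Let $n=2$, $\bar x=0$ and $r=-\mathbf 1$, and let $\kappa$ be a positive integer with $m\ge2\kappa+2$. No efficient ascending singleton auction announces only prices in $\frac1\kappa\mathbb Z^G$.*

*Proof of (i).* Suppose that a sincere play has fewer than $L$ rounds, and choose $g$ with $p^*_g-r_g=L$. There is an integer $c$ with $r_g\le c<p^*_g$ such that no announced price of $g$ lies in $(c,c+1]$.

Choose a positive integer $K>\sum_{i\in N}\max_{x\in\operatorname{dom}v_i}x_g-\bar x_g$. Form a new economy by allowing agent 1 to produce up to $K$ units of $g$ at unit cost $c$, and agent 2 to do so at unit cost $c+1$. Form a second one by exchanging these costs. The new valuations are convolutions of $M^\natural$-concave functions, so they satisfy Assumption 1.

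In both economies, let the agents repeat the original reports while the price of $g$ is at most $c$. If it ever exceeds $c$, it exceeds $c+1$ from then on. Both producers then work at capacity, and the agents can again give identical sincere reports in the two economies. Hence some allocation $x$ is efficient in both.

The two economies have the same Lyapunov function. Let $q$ be its least minimizer over prices at least $r$. By Theorem 1 and Proposition 1, $(q,x)$ is an equilibrium of both. If $q_g>c$, then $x^0_g=0$ and the cheaper producer works at capacity, so $\sum_ix^i_g<\bar x_g$. Hence $q_g\le c$ and the more expensive producer is idle.

The first economy now gives $x^2\in D_2(q)$, and the second gives $x^1\in D_1(q)$. Thus $(q,x)$ is an equilibrium of the original economy with $q_g<p^*_g$. This contradicts Proposition 1. □

*Proof of (ii).* Give one good $a$ a label $\beta_a\in\{-1,1\}$, and give the other goods the labels $2m-1,\dots,m+1$ in some order. Put $F(\emptyset)=0$ and
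$$F(S)=(m+1-|S|)\max_{g\in S}\beta_g\qquad(S\ne\emptyset).$$

We first check that $F$ is submodular. For distinct $g,l\notin S$, let $\mu_0$ and $\mu_1\le\mu_2$ be the largest labels in $S$, $S\cup\{g\}$ and $S\cup\{l\}$, with $\mu_0=0$ if $S=\emptyset$. With $c=m+1-|S|$,
$$F(S\cup\{g\})+F(S\cup\{l\})-F(S)-F(S\cup\{g,l\})=(c-1)\mu_1+\mu_2-c\mu_0 .$$
If $S\ne\emptyset$, this is non-negative because $\mu_0\le\mu_1$. If $S=\emptyset$, it is at least $-m+(m+1)$.

Let $K=4m^2$ and define
$$v_1(y)=2\min_S\bigl(F(S)+y(S)\bigr)\quad\text{on }\{-K,\dots,K\}^G,\qquad v_2(y)=y(G)\quad\text{on }\{-1,0\}^G.$$
Both are $M^\natural$-concave by Theorem A.1. If $\beta_a=1$, all valuations are non-positive, $v_1(0)=0$, and no trade is the unique efficient allocation. If $\beta_a=-1$, no trade yields $-2m$, whereas a sale of one unit of $a$ from agent 2 to agent 1 yields $-2m+1$. The auction must therefore learn $\beta_a$.

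Next we describe a sincere report of agent 1 at a price $q$. Let $\hat q$ be $q$ truncated to $[0,2]^G$. List the goods by non-increasing $\hat q_g$, with initial segments $S_k$, and define $\gamma\in\mathbb Z^G$ by $\gamma(S_k)=F(S_k)$. Then $|\gamma_g|\le K$, and $\gamma(S)\le F(S)$ for all $S$ by Theorem A.2.

Since $\hat q/2$ is a convex combination of the vectors $\mathbf 1_{S_k}$, every $y$ in the domain satisfies $v_1(y)\le\langle\hat q,\gamma+y\rangle$. Hence
$$v_1(y)-\langle q,y\rangle\le\langle\hat q,\gamma\rangle+K\|\hat q-q\|_1 .$$
Set $y_g=K$ if $q_g<0$, $y_g=-K$ if $q_g>2$, and $y_g=-\gamma_g$ otherwise. This bundle attains the bound, because
$$v_1(y)\ge2\min_S(\gamma+y)(S)=\langle\hat q,\gamma+y\rangle .$$
A sincere report therefore depends on $F$ only through the values $F(S_k)$.

Now assign the labels during the auction. In each round, list the goods as above, putting labeled goods first among ties. If the first good is unlabeled, give it the largest unused label. The values $F(S_k)$ are then determined by the labels assigned so far.

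A good is labeled only when its truncated price strictly exceeds those of all labeled goods. Since prices never fall, the truncated prices at which labels are assigned strictly increase. They lie in $\frac1\kappa\mathbb Z\cap[0,2]$, so at most $2\kappa+1\le m-1$ goods are ever labeled. Choose $a$ among the remaining goods and complete the labeling. All reports are consistent with both values of $\beta_a$, so the auction is not efficient. □

In particular, with six or more goods, the half-integer prices used by Drexl and Kleiner do not in general suffice for an ascending singleton auction.

## 6 Incentive Compatibility

Agents may now report arbitrary integer vectors, and they may observe any part of the past play. The auctioneer runs Algorithm 1 on their reports. She declares that the run has *failed* in any of the following cases:

- (a) Steps 2 and 4 do not produce, within their worst-case number of operations, integer bundles with sum at least $\bar x$ and, if $e\ne0$, a set $S$ with $e(S)>0$.
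- (b) For some $i\in N_0$, the individual check of Lemma 5 does not confirm the new bundle.
- (c) An execution of Step 5 raises no price.

We include the probes for these checks in $P$. By Lemma 4, a run with sincere reports never fails.

Each agent $j$ has an account $A_j$. It starts at zero and increases by $x^j(S)$ whenever the base price increases by $\mathbf 1_S$. If the game ends at $(p,x)$, agent $i$ receives $x^i$ and pays
$$a_i=\sum_{j\in N\setminus\{i\}}A_j-\langle p,\bar x-x^i\rangle .$$
As in Drexl and Kleiner (2015), participation is mandatory and endless play has payoff $-\infty$. We consider two versions of the game.

In the *strict auction*, there is one run, and failure also has payoff $-\infty$.

In the *auction with restarts*, any agent may object to the outcome of a run. A sincere agent objects exactly when $x^i\notin D_i(p)$. After an objection or a failure, the auctioneer walks back to $r$. She repeatedly lowers some $p_g>r_g$ by one, makes a probe for $\{g\}$ at the new base price, and subtracts $d^j_g$ from each $A_j$. She then begins a new run and keeps the accounts.

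Sincere bidding is an *ex post equilibrium* if it is a Nash equilibrium for every profile of valuations. It is *ex post perfect* if this holds after every history.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) In the strict auction, announced prices never fall after any history, and sincere bidding is an ex post equilibrium.*

*(ii) In the auction with restarts, sincere bidding is an ex post perfect equilibrium.*

*In both games, sincere play consists of one ascending run with the outcome and round bound of Theorem 1.*

*Proof.* Put $C_j=A_j+U_j(p)$. While $j$ bids sincerely, $C_j$ is constant, whatever the others do. Indeed, an increase requires $x^j(S)=d^j(S)=f_j^p(S)$, which by (1) is the fall in $U_j$. The same identity applies to each step back.

If the game ends with $x^j\in D_j(p)$ for all $j\in N_0\setminus\{i\}$, agent $i$ obtains
$$v_i(x^i)-a_i=v_i(x^i)+\langle p,x^0\rangle+\sum_{j\in N\setminus\{i\}}\bigl(U_j(p)+\langle p,x^j\rangle-C_j\bigr)=W(x)-\sum_{j\in N\setminus\{i\}}C_j. \tag{4}$$

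For (i), prices never fall by construction. Let all agents other than $i$ be sincere, and fix $j\in N_0\setminus\{i\}$. The bundle $x^j$ is optimal after Step 1. It remains optimal after every reassignment that passes check (b), by Lemma 2, because that check uses only $j$'s reports. It remains optimal after every increase by (2). Thus (4) applies to every successful run. Sincere bidding by $i$ maximizes $W(x)$, by Theorem 1.

For (ii), fix a history and let the other agents be sincere from then on. Their values $C_j$ are now fixed. Agent 0's bundle is always optimal, by the preceding argument. The other agents accept only optimal bundles. Hence (4) applies whenever the game ends, and it suffices to show that sincere continuation by $i$ leads to an efficient allocation.

Under sincere continuation, each further increase in the current run lowers $h$ by $e(S)\ge1$. Since $h$ is bounded below, there are finitely many increases. By (a) and (c), the run ends. If its outcome is accepted, it is an equilibrium and therefore efficient. Otherwise a new run starts from $r$, and Theorem 1 applies.

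Finally, under sincere play from the start there is neither a failure nor an objection. □

**Remark 2.** Suppose the auctioneer must allocate everything but knows no sufficiently low starting price. She can count $x^0\ne0$ as a failure and replace $r$ by $r-\mathbf 1$ before each walk back. Competitive equilibria exist by Theorem A.1, so Proposition 1(iii) eventually applies. The proof of (ii) then gives an efficient ex post perfect equilibrium from any starting price, although prices may fall in this case.

### Vickrey Payments and Voluntary Participation

We now drop the reserve and consider buyers only.

**Assumption 2.** We have $n\ge2$ and $\bar x\ge\mathbf 1$. Each $v_i$ is non-decreasing on its domain $\{x\in\mathbb Z^G:0\le x\le\bar x\}$, with $v_i(0)=0$. The auctioneer knows an integer price $r$ with $r_g>v_i(\bar x)$ for all $i$ and $g$.

Let $W^*$ and $W_{-i}$ be the maximal welfare of $N$ and of $N\setminus\{i\}$. The *Vickrey payment* of $i$ at an efficient allocation is $W_{-i}-\sum_{j\ne i}v_j(x^j)$.

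The next result hides information in small price regions, as do Gul and Stacchetti (2000) and Goldberg et al. (2020).

**Proposition 2.** *For every $n\ge3$ there are an endowment of two goods and a bound $r$ with the following property. No deterministic procedure finds the Vickrey payments for all valuations satisfying Assumptions 1 and 2 by observing demand sets along at most $n-2$ monotone price paths.*

*Proof.* Put $b^i=(4i,4(n-i))$ for $1\le i<n$ and $\bar x=\sum_{i<n}b^i$. Agent $n$ has the valuation
$$u(y)=C\,y(G)-y_1^2-y_2^2-y(G)^2,$$
where the integer $C$ is so large that all marginal values are positive. Let $u^i$ equal $u$, except that $u^i(b^i)=u(b^i)+1$.

To verify $M^\natural$-concavity, add the coordinate $y_0=-y(G)$. Take $y_g>y'_g$ and $l\in\{0,1,2\}$ with $y_l<y'_l$. The corresponding exchange raises $u(y)+u(y')$ by $2(y_g-y'_g-1)+2(y'_l-y_l-1)$. This is at least two unless the exchange merely swaps $y$ and $y'$. Hence $u$ and all $u^i$ satisfy Assumption 1.

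Each agent $i<n$ values the first $b^i_g$ units of each good $g$ at $C+2$ apiece, and further units at zero. Choose $r$ above all values. Efficiency gives $b^i$ to agent $i$. Her Vickrey payment is agent $n$'s value for $b^i$, so it differs between $u$ and $u^i$.

The demand sets of $u$ and $u^i$ differ only at prices where $b^i$ is optimal under $u^i$. Comparing $b^i$ with $b^i\pm\mathbf 1_g$ shows that such prices satisfy
$$|p_g-(C-8n-2b^i_g)|\le3\qquad(g=1,2).$$
As $i$ increases, these boxes move strictly down in the first price and strictly up in the second. A monotone path meets at most one of them. When the true valuation is $u$, the procedure therefore misses the box of some $i$, and it cannot distinguish $u$ from $u^i$. □

A lottery removes the need for several paths. Replacing $x$ by $-x$ and $p$ by $-p$ preserves Assumption 1 and turns Algorithm 1 into a descending auction. Agent 0 now supplies extra units at the starting price. A sincere run ends at the greatest minimizer of $h$ among prices not exceeding the starting price. Write $h_{-i}=h-U_i$.

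**Algorithm 2** (Descending auction with a rebate)

1. Run the descending auction from $r$, with checks (a)–(c). Count a negative base price as a failure. Unless the run returns non-negative bundles for the agents in $N$ with sum $\bar x$, there is no trade and no payment.
2. Otherwise, agent $i$ receives $x^i$ and pays $\langle p,x^i\rangle$. Put $R=\langle p,\bar x\rangle$, and stop if $R=0$.
3. Draw one agent $i$ with probability $\pi_i=\langle p,x^i\rangle/R$. Continue from $p$ with a new descending run for $N\setminus\{i\}$, ending at $p'$. Obtain $\rho_i=h_{-i}(p)-h_{-i}(p')$ from the accounts.
4. Pay agent $i$ the rebate $\rho_i/\pi_i$, truncated to $[0,R]$. If the second run fails, pay no rebate.

The offsets continue along the same sequence in both runs, so announced prices never rise. Base prices are bounded below, so the game is finite.

Unbiased estimates of payments also appear in Archer et al. (2004), Babaioff, Kleinberg and Slivkins (2015) and Wilkens and Sivan (2015). Here the lottery affects neither the allocation nor the monotonicity of prices.

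**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that agents are risk-neutral. Then sincere bidding is an ex post equilibrium of Algorithm 2. Under sincere bidding, the allocation is efficient and each agent's expected payment is her Vickrey payment. In every realization, payoffs and revenue are non-negative, and agents who receive nothing pay nothing.*

*Proof.* Consider sincere play. At a negative price for $g$, every agent demands all units of $g$. Hence replacing $q$ by $q\vee0$ raises neither $h$ nor $h_{-i}$. The greatest minimizers in both runs are therefore non-negative, and by the mirror image of Lemma 3 no negative base price occurs.

In a competitive equilibrium each good is held by someone, so its price is strictly below $r_g$. The mirror image of Proposition 1(iii) shows that the first run returns a competitive equilibrium $(p,x)$. In particular, $p$ minimizes $h$ over all prices.

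Let $q$ be an integer competitive equilibrium price for $N\setminus\{i\}$, so that $h_{-i}(q)=W_{-i}=\min h_{-i}$. Since $U_i$ is non-increasing,
$$h_{-i}(q\vee p)=h(q\vee p)-U_i(q\vee p)\ge h(p)-U_i(p)=h_{-i}(p).$$
Submodularity gives $h_{-i}(q\wedge p)\le W_{-i}$. A second run without $i$ therefore reaches $h_{-i}(p')=W_{-i}$, and
$$\rho_i=h_{-i}(p)-W_{-i}=\langle p,x^i\rangle-\Bigl(W_{-i}-\sum_{j\ne i}v_j(x^j)\Bigr).$$
The left side is non-negative. By free disposal, so is the term in parentheses. Thus $0\le\rho_i\le\langle p,x^i\rangle$, and the truncation never binds. The expected rebate equals $\rho_i$, also when $\langle p,x^i\rangle=0$.

Expected payments are therefore Vickrey payments, and $i$ expects the payoff $W^*-W_{-i}$. Her realized payoff is at least $U_i(p)\ge0$, and revenue is non-negative because the rebate is at most $R$. An agent with $x^i=0$ pays nothing and is never drawn.

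Now let $i$ deviate while the others remain sincere. No trade gives her $0\le W^*-W_{-i}$. If the first run returns $(p,x)$, then $x^j\in D_j(p)$ for $j\ne i$, as in Theorem 3. Since $h_{-i}\ge W_{-i}$ everywhere, her expected rebate is at most $h_{-i}(p)-W_{-i}$. Her expected payoff is thus at most
$$v_i(x^i)-\langle p,x^i\rangle+h_{-i}(p)-W_{-i}=\sum_{j\in N}v_j(x^j)-W_{-i}\le W^*-W_{-i}.\qquad\square$$

## 7 Applications

Throughout this section, valuations are integer-valued.

### Gross Substitutes

Let there be one unit of each good, and let valuations on $\{0,1\}^G$ be non-decreasing gross substitutes. Take $r=0$. Then $\Delta\le nm$, so Theorem 1 and Remark 1 give the following.

**Corollary 1.** *An ascending singleton auction finds the lowest Walrasian price $p^*$ and a Walrasian allocation in $\|p^*\|_\infty+\operatorname{poly}(n,m)$ rounds, on a price grid of mesh $1/\operatorname{poly}(n,m)$.*

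### Substitutes and Complements

Sun and Yang (2006) split the goods into classes $G_1$ and $G_2$, with substitutes within classes and complements across them. Reversing the signs of quantities and prices in $G_2$ yields Assumption 1 (Drexl and Kleiner 2015, Proposition 6).

**Corollary 2.** *Suppose the starting price is strictly below some competitive equilibrium price on $G_1$ and strictly above it on $G_2$. Then singleton reports suffice to find a competitive equilibrium while prices in $G_1$ never fall and prices in $G_2$ never rise. The incentive conclusions of Theorem 3 apply.*

This is a singleton version of the double-track process of Sun and Yang (2009).

### Trading Networks

In the model of Hatfield et al. (2013), regard each trade as a good, write sales as negative quantities, and set $\bar x=0$. Full substitutability then becomes Assumption 1 (Drexl and Kleiner 2015, Proposition 7).

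**Corollary 3.** *In a fully substitutable trading network, suppose the starting price is strictly below some competitive equilibrium price in every trade. Then Algorithm 1 finds a competitive equilibrium, and Theorem 3 applies.*

## 8 Discussion

For integer-valued strong substitutes, an ascending auction can be exact without asking bidders to list their indifferences. The cost is a fine price grid and an additive number of rounds that does not grow with the size of the valuations.

Several questions remain. We have not optimized the polynomial $P$, and we do not know whether the additive term can be made polynomial in $\log\Delta$. There is a gap between the grid in Remark 1 and the lower bound in Theorem 2(ii). Finally, the lottery in Theorem 4 uses the final allocation to choose its probabilities. We do not know whether an ascending auction for buyers can give the same guarantees.

## Appendix: Discrete Convex Analysis

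A function $v$ is *$M^\natural$-concave* if, for all $x,y\in\operatorname{dom}v$ and all $g$ with $x_g>y_g$,
$$v(x)+v(y)\le v(x-\mathbf 1_g+\xi)+v(y+\mathbf 1_g-\xi)$$
holds for $\xi=0$ or for some $\xi=\mathbf 1_l$ with $x_l<y_l$. A set is *$M^\natural$-convex* if the function equal to $0$ on it and $-\infty$ elsewhere is $M^\natural$-concave.

**Theorem A.1** (Murota 2003; for (iii), Ausubel 2006 and Drexl and Kleiner 2015, Lemma 4). *Let $v$ be integer-valued and $M^\natural$-concave with finite domain, with indirect utility $U$ and demand $D$.*

*(i) Each $D(p)$ is $M^\natural$-convex.*

*(ii) For $a,b\in\mathbb Z^G$ and $\alpha\in\mathbb Z_+$,*
$$U(a)+U(b)\ge U\bigl((a-\alpha\mathbf 1)\vee b\bigr)+U\bigl(a\wedge(b+\alpha\mathbf 1)\bigr). \tag{A.1}$$
*The same holds for $h$ and $h_{-i}$. The case $\alpha=0$ is submodularity.*

*(iii) For integer $p$, we have $U(p)-U(p+\mathbf 1_S)=\min_{x\in D(p)}x(S)$.*

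*(iv) The convolution $x\mapsto\max_y\,(v(y)+v'(x-y))$ of two such functions is $M^\natural$-concave, and its demand sets are the sums of theirs. Every $x\in\operatorname{dom}v$ is demanded at some integer price. Hence competitive equilibria with integer prices exist.*

*(v) Separable concave functions are $M^\natural$-concave. So is $y\mapsto\min_S(F(S)+y(S))$ for every integer-valued submodular $F$. Positive scaling and restriction to an integer box preserve $M^\natural$-concavity.*

**Theorem A.2** (Murota 2003, Fujishige 2005). *Let $D$ be a finite non-empty $M^\natural$-convex set and $f(S)=\min_{x\in D}x(S)$.*

*(i) The function $f$ is supermodular. For every chain of sets, some $x\in D$ has $x(S)=f(S)$ on the whole chain.*

*(ii) An integer vector $z$ lies in $D+\mathbb Z^G_+$ if and only if $z(S)\ge f(S)$ for all $S$.*

*(iii) If $F$ is submodular and a vector $\gamma$ satisfies $\gamma(S)=F(S)$ on a maximal chain from $\emptyset$ to $G$, then $\gamma(S)\le F(S)$ for all $S$.*

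Two subsets $X,Y$ of $V$ *cross* if $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $V\setminus(X\cup Y)$ are all non-empty.

**Theorem A.3.**

*(i) (Schrijver 2000.) The smallest minimizer of a submodular function on $2^G$ can be found with a number of evaluations and arithmetic operations polynomial in $m$.*

*(ii) (Edmonds and Giles 1977, Frank and Tardos 1987.) Consider a directed graph with integer capacities and costs. Let $\mathcal C$ be a family of vertex sets closed under union and intersection of crossing pairs, and let $b:\mathcal C\to\mathbb Z$ be submodular on crossing pairs. Suppose some flow within the capacities has net outflow at most $b(X)$ from each $X\in\mathcal C$. Then a cheapest such flow can be chosen integer. It can be found with a number of arithmetic operations and submodular minimizations polynomial in the size of the graph.*

In (ii), each minimization is of $b$ plus a linear function, over the members of $\mathcal C$ that contain one given vertex and avoid another. For the family in Lemma 5, this reduces to (i).

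## References

Archer, A., Papadimitriou, C., Talwar, K. and Tardos, É. (2004). An approximate truthful mechanism for combinatorial auctions with single parameter agents, *Internet Mathematics* **1**: 129–150.

Ausubel, L. M. (2006). An efficient dynamic auction for heterogeneous commodities, *American Economic Review* **96**: 602–629.

Babaioff, M., Kleinberg, R. and Slivkins, A. (2015). Truthful mechanisms with implicit payment computation, *Journal of the ACM* **62**(2).

Baldwin, E., Goldberg, P. W., Klemperer, P. and Lock, E. (2024). Solving strong-substitutes product-mix auctions, *Mathematics of Operations Research*. arXiv:1909.07313.

Baranov, O. (2018). An efficient ascending auction for private valuations, *Journal of Economic Theory* **177**: 495–517.

Blumrosen, L. and Nisan, N. (2010). Informational limitations of ascending combinatorial auctions, *Journal of Economic Theory* **145**: 1203–1223.

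Chakrabarty, D., Graur, A., Jiang, H. and Sidford, A. (2022). Improved lower bounds for submodular function minimization, *Proceedings of FOCS 2022*.

Demange, G., Gale, D. and Sotomayor, M. (1986). Multi-item auctions, *Journal of Political Economy* **94**: 863–872.

Drexl, M. and Kleiner, A. (2015). An efficient dynamic auction for general economies with indivisibilities. Working Paper, University of Bonn.

Edmonds, J. and Giles, R. (1977). A min-max relation for submodular functions on graphs, *Annals of Discrete Mathematics* **1**: 185–204.

Eickhoff, K., Neuwohner, M., Peis, B., Rieken, N., Vargas Koch, L. and Végh, L. A. (2023). Faster dynamic auctions via polymatroid sum. arXiv:2310.08454.

Frank, A. and Tardos, É. (1987). An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* **7**: 49–65.

Fujishige, S. (2005). *Submodular Functions and Optimization*, 2nd edn, Elsevier, Amsterdam.

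Fujishige, S. and Yang, Z. (2003). A note on Kelso and Crawford's gross substitutes condition, *Mathematics of Operations Research* **28**: 463–469.

Fujishige, S. and Yang, Z. (2025). A universally efficient dynamic auction for all unimodular demand types, *Mathematics of Operations Research*. doi:10.1287/moor.2023.0127.

Goldberg, P. W., Lock, E. and Marmolejo-Cossío, F. (2020). Learning strong substitutes demand via queries. arXiv:2005.01496.

Gul, F. and Stacchetti, E. (2000). The English auction with differentiated commodities, *Journal of Economic Theory* **92**: 66–95.

Hatfield, J. W., Kominers, S. D., Nichifor, A., Ostrovsky, M. and Westkamp, A. (2013). Stability and competitive equilibrium in trading networks, *Journal of Political Economy* **121**: 966–1005.

Kelso, A. S. and Crawford, V. P. (1982). Job matching, coalition formation, and gross substitutes, *Econometrica* **50**: 1483–1504.

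Lahaie, S. and Lubin, B. (2025). Iterative Vickrey auctions via linear programming. arXiv:2507.03252.

Milgrom, P. and Strulovici, B. (2009). Substitute goods, auctions, and equilibrium, *Journal of Economic Theory* **144**: 212–247.

Mishra, D. and Parkes, D. C. (2007). Ascending price Vickrey auctions for general valuations, *Journal of Economic Theory* **132**: 335–366.

Murota, K. (2003). *Discrete Convex Analysis*, SIAM, Philadelphia.

Murota, K. and Shioura, A. (2026). Extension of excess demand ascending auction to multi-demand bidder model by discrete convex analysis approach. arXiv:2604.27765.

Murota, K., Shioura, A. and Yang, Z. (2016). Time bounds for iterative auctions: A unified approach by discrete convex analysis, *Discrete Optimization* **19**: 36–62.

Paes Leme, R. and Wong, S. C. (2020). Computing Walrasian equilibria: Fast algorithms and structural properties, *Mathematical Programming* **179**: 343–384.

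Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time, *Journal of Combinatorial Theory, Series B* **80**: 346–355.

Shioura, A. (2017). Algorithms for L-convex function minimization: Connection between discrete convex analysis and other research fields, *Journal of the Operations Research Society of Japan* **60**: 216–243.

Sun, N. and Yang, Z. (2006). Equilibria and indivisibilities: Gross substitutes and complements, *Econometrica* **74**: 1385–1402.

Sun, N. and Yang, Z. (2009). A double-track adjustment process for discrete markets with substitutes and complements, *Econometrica* **77**: 933–952.

Wilkens, C. A. and Sivan, B. (2015). Single-call mechanisms, *ACM Transactions on Economics and Computation* **3**(2).
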